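# How Much Memory Does Top-K Max-Frequency Mining Need on a Random Stream?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The max-frequency of an item is its largest relative frequency over all suffixes of a stream. Lam and Calders proposed summaries that find the $k$ items of highest max-frequency with a small probability of error. We determine how small such summaries can be when items are drawn independently from a fixed distribution. The ordered top-$k$ list must be correct with probability $1-\delta$ at each time, where $k\ge2$ and $\delta\le1/10$.

We prove that every algorithm, even a randomized one, needs $\Omega(k\log^2(k/\delta))$ bits on the uniform distribution over $k+1$ items. Conversely, we give a deterministic summary of $O(k\log(k/\delta))$ records that works for every distribution without knowing it. The optimal memory is $\Theta(k\log^2(k/\delta))$ bits in the worst case over distributions whose probabilities are at least inverse polynomial in $k/\delta$.

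**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data mining

**General Terms:** Algorithms, Theory

**Keywords:** Data streams, max-frequency, top-k items, space lower bounds

## 1. INTRODUCTION

A system that tracks popular items must decide how much of the past to count. The max-frequency measure of Calders et al. [4, 5] settles this for each item separately, by using the window in which that item is most frequent. It can be maintained by storing the *border points*, which are the positions where such a window may yet start.

Lam and Calders [12] showed that a deterministic border summary must record all $m$ items in order to answer top-$k$ queries exactly on every stream. They therefore turned to random streams and allowed occasional errors. Their algorithm MeanSummary derives a pruning threshold from the item distribution, and they bound its error probability by $1/l$ for a parameter $l$. For uniform distributions with $k<m/2$ they improve this to $O(1/l^2)$. On a large uniform alphabet the summary holds about $lk$ items or more, so these guarantees cost memory polynomial in $1/\delta$. Their second algorithm, MinSummary, learns its threshold from the stream. Its recall, and the memory of both algorithms, are evaluated experimentally.

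We know of no lower bound for this stochastic problem beyond the size of the answer. The closest upper bounds concern a single sequence. Borders are vertices of the convex minorant of a random walk, whose expected number is logarithmic in the stream length [1, 15]. Romano et al. [14] use this fact for changepoint detection. Ben Basat et al. [2] study top-$k$ identification on independent draws, but their target is the fixed set of most probable items. Lower bounds for fixed-length windows [3, 7, 10] place information at geometrically growing time scales, as we do. Those proofs choose the continuation of the stream, whereas ours must occur by chance.

For independent draws from a fixed distribution, we prove the following.

- Reporting the ordered top-$k$ list with error probability $\delta$ at each time takes $\Omega(k\log^2(k/\delta))$ bits on the uniform distribution over $k+1$ items (Theorem 1). Even for constant $\delta$, this exceeds the size of the answer by a factor of order $\log k$.
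- A summary of $O(k\log(k/\delta))$ border records suffices for every distribution, alphabet size and stream length (Theorem 2). This number is optimal in the worst case. Unlike the summaries of [12], ours may report a wrong item when it fails.
- The probability that MinSummary reports more than one item tends to zero as the stream grows, provided its parameter does not exceed the number of items (Lemma 6).

Section 2 fixes the model and the tools. Section 3 proves the lower bound, and Section 4 presents the matching algorithm. Section 5 concludes.

## 2. BACKGROUND AND PRELIMINARIES

The letters $s_1,s_2,\dots$ of the stream are drawn independently from an ordered set of $m$ items. Item $a$ has probability $p_a>0$. Throughout, $m\ge k\ge2$ and $0<\delta\le1/10$, and $\log$ has base 2. When convenient, we extend the stream by an infinite independent past.

**Table 1: Summary of Notations**

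| Notation | Description |
|---|---|
| $S_{j,n}$, $S_n$ | the words $s_j\cdots s_n$ and $s_1\cdots s_n$ |
| $count(a,A)$ | the number of copies of $a$ in the word $A$ |
| $freq(a,A)$ | $count(a,A)$ divided by the length of $A$ |
| $\otimes_r(a)$ | $r$ consecutive copies of $a$ |

**DEFINITION 1 (TOP-K LIST).** *$MaxFreq(a,A)$ is the largest frequency of $a$ in a nonempty suffix of $A$. A suffix attaining it is a maximal window. The key of $a$ at time $n$ is the pair $(MaxFreq(a,S_n),a)$, compared lexicographically. The top-$k$ list consists of the $k$ items of $S_n$ with the largest keys, in order, or of all its items if there are fewer. An algorithm is $\delta$-accurate at time $n$ if it outputs this list with probability at least $1-\delta$.*

An algorithm uses $B$ bits if it has at most $2^B$ memory states. In the lower bounds, it may consult the time, the distribution and a random string free of charge, and it may break ties arbitrarily.

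**DEFINITION 2 (SEGMENTS).** *Fix an item $a$. A word is a segment if every nonempty prefix has frequency at least that of the whole word. Equivalently, every nonempty suffix has frequency at most that of the whole word.*

Every maximal window is a segment. Every word factors uniquely into segments of strictly increasing frequency, given by the edges of the lower convex hull of its prefix counts. The segments of positive frequency start at the border points of [5].

We use three standard facts. First, the means $\bar\xi_r$ of the first $r$ terms of a nonnegative i.i.d. sequence form a reversed martingale. Doob's inequality gives

$$\Pr\Big(\sup_{r\ge c}|\bar\xi_r-E\xi|\ge y\Big)\le\frac{\operatorname{Var}\xi}{cy^2},\qquad \Pr\Big(\sup_r\bar\xi_r\ge y\Big)\le\frac{E\xi}{y}.\tag{1}$$

Second, a binomial variable with standard deviation $\sigma$ takes each value with probability at most $1/\sigma$. Third, for $\pi\le1/2$, $\nu=N\pi$ and an integer $0<u<N$,

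$$\Pr(\mathrm{Bin}(N,\pi)=u)\ge(8u)^{-1/2}e^{-2(u-\nu)^2/\nu}.\tag{2}$$

This follows from the entropy estimate for binomial coefficients [13, Ch. 10], since relative entropy is at most the $\chi^2$ divergence.

The positions of different items are dependent. The next lemma shows that treating them as independent costs only a square root. It is an elementary analogue of an inequality of Carlen, Lieb and Loss for permutations [6]. Let $S_n|G$ be $S_n$ with all letters outside $G$ replaced by blanks.

**LEMMA 1.** *For disjoint sets of items $G_i$ and nonnegative functions $f_i$,*

$$E\prod_i f_i(S_n|G_i)\le\prod_i\big(E f_i(S_n|G_i)^2\big)^{1/2}.$$

**PROOF.** Let $n=1$. By scaling and continuity, assume that each $f_i$ equals 1 on the blank. Put $e_i=Ef_i^2-1\ge-1$. Let $P_+$ be the product of the $f_i$ with $e_i\ge0$, and let $P_-$ be the product of the others. At most one factor differs from 1, and the $e_i$ within each group have the same sign. Hence

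$$EP_\pm^2=1+\sum\nolimits_\pm e_i\le\prod\nolimits_\pm(1+e_i).$$

Now apply Cauchy–Schwarz to $E(P_+P_-)$.

For $n>1$, condition on $S_{n-1}$ and apply this case to the last letter. Then apply induction to the functions $(E_{s_n}f_i^2)^{1/2}$, which depend only on $S_{n-1}|G_i$. □

## 3. THEORETICAL RESULTS

We first show that a small difference between two pasts has a polynomially large chance of changing the order of two items later. We then show that a random past contains many quantities that must therefore be remembered.

In this section $g\ge3$ is an integer and $p=1/g$. No implied constant depends on $g$.

### 3.1 Separating Two Pasts by a Random Future

For the past to matter, both items must avoid a burst in the recent letters. We bound the probability of this using the Vandermonde polynomial, a standard tool for ordered random walks [8].

**LEMMA 2.** *Let $a\ne b$ each have probability $p$, and let $\mu\ge1$ be an integer. With probability at least $1/(31\mu^3)$, both have frequency below $p$ in every nonempty suffix of $S_{g\mu}$.*

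**PROOF.** Read the word backwards. After $w$ letters, let $x$ be $pw$ minus the number of copies of $a$, and define $y$ likewise for $b$. With probability $(1-2/g)^g\ge1/27$, the first $g$ letters avoid both items. Condition on this, so that $x=y=1$ at $w=g$.

Let $V=xy(x+y)$. The increments $\xi,\eta$ of $x,y$ have mean zero and are symmetric in their roles. They satisfy $E\xi^2=p(1-p)$, $E\xi\eta=-p^2$ and $E\xi^2\eta=p^2(1-2p)$. The expected increment of $V$ is therefore

$$(x+y)p(1-3p)+2p^2(1-2p),$$

which is nonnegative while $x,y>0$.

Stop when a coordinate becomes nonpositive, or at $w=g\mu$. In the first case that coordinate lies in $(-1,0]$ and the other is positive, so $V\le1/4$. Otherwise $V\le2\mu^3$. Since $V$ starts at 2, both coordinates stay positive with conditional probability at least $7/(8\mu^3)$. Finally, $7/216\ge1/31$. □

Given $\varepsilon>0$, put

$$\rho=p(1+\varepsilon),\qquad \mu=\lceil400\,\varepsilon^{-2}\ln(1/\varepsilon)\rceil,\qquad T=g\mu,\qquad d=\varepsilon\mu.$$

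The *excess* $Z_a(w)$ is the number of copies of $a$ among the last $w$ letters, minus $\rho w$. Let $Q_a(X)\ge0$ be the largest excess over all suffixes of $X$, including the empty one.

**LEMMA 3.** *There is an absolute constant $C\ge3$ such that the following holds for all sufficiently small $\varepsilon$. Let $a\ne b$ each have probability $p$. Let $X,X'$ be words with $Q_a(X'),Q_b(X),Q_b(X')\le d$. Suppose that $a$ has excess at least $Q_a(X')+14$ in some suffix of $X$ of length at most $T$. Then, with probability at least $\varepsilon^C$, a random word $Y$ of length $4T$ satisfies*

$$MaxFreq(a,XY)>MaxFreq(b,XY),\qquad MaxFreq(a,X'Y)<MaxFreq(b,X'Y).$$

**PROOF.** Write $Q'=Q_a(X')$. Read $Y$ backwards in four stages of $T$ letters.

In stage 1, require the event of Lemma 2, and require each item to occur at least $\mu-d$ times. By Chernoff's bound, this has probability at least $1/(31\mu^3)-2\varepsilon^{200}\ge1/(32\mu^3)$. Both excesses are then negative throughout the stage and end in $[-2d,-d]$.

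In the other stages, prescribe the final excesses as follows.

| Stage | $Z_a$ at the end | $Z_b$ at the end | Active item |
|---|---|---|---|
| 2 | $(-d-1,-d]$ | $(0,1]$ | $b$ |
| 3 | $(-d-1,-d]$ | $(-d-1,-d]$ | $b$ |
| 4 | $(-Q'-3,-Q'-2]$ | $(-d-1,-d]$ | $a$ |

Given the earlier stages, each interval determines one count for the current stage. That count is $\mu+d$ plus the change in excess, so it is within $4d$ of $\mu$.

The count of $a$ is $\mathrm{Bin}(T,p)$. Given that it equals $u$, the count of $b$ is $\mathrm{Bin}(T-u,1/(g-1))$, whose mean is within $2d$ of $\mu$. Since $d^2/\mu=O(\ln(1/\varepsilon))$, inequality (2) shows that both prescribed counts occur with probability at least $\varepsilon^{O(1)}$.

Condition on these counts. For an item with count $N$, let $\phi(w)$ be its count in the first $w$ letters of the stage, minus $Nw/T$. This is the height of its excess above the chord joining the two ends of the stage. Note that $2\le N\le2\mu$.

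*The active item.* Extend $\phi$ periodically. It falls by at most $N/T$ per step, so at least $T/N$ of the $T$ positions are within 1 of its maximum. Rotating the stage to start at such a position makes $\phi\le1$ throughout, as in the cycle lemma [16]. The distribution is invariant under rotation, so $\phi\le1$ throughout with probability at least $1/(2\mu)$.

*The other item.* Chernoff's bound also holds for sampling without replacement [11]. It gives $\Pr(\phi(w)>d/4)\le e^{-d^2/(80\mu)}\le\varepsilon^5$. Apply this at the $\mu$ multiples of $g$. Elsewhere, $\phi$ exceeds its value at the next multiple by at most 2. Thus $\phi<d$ throughout, except with probability $\mu\varepsilon^5\le1/(4\mu)$. This item's chord is at most $-d$, so its excess stays negative.

Both requirements hold with conditional probability at least $1/(4\mu)$. All four stages therefore succeed with probability at least $\varepsilon^C$ for a suitable $C$.

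Suppose they succeed. Then $Z_b(w)<0$ for $1\le w\le T$, $Z_b(w)\le2$ for $w\le4T$, and $Z_b(2T)>0$. A suffix that reaches into either past has $b$-excess at most $-d+d=0$. So in both streams the max-frequency of $b$ lies in $(\rho,\rho+2/T]$.

We also have $Z_a(w)<0$ for $1\le w\le4T$, and $Z_a(4T)+Q'<0$. Hence $MaxFreq(a,X'Y)<\rho$. In $XY$, some suffix of length at most $5T$ has $a$-excess above 11. Hence $MaxFreq(a,XY)>\rho+2/T$. □

### 3.2 The Least Space Requirement on Random Streams

**LEMMA 4.** *Let the distinct items $a_1,b_1,\dots,a_h,b_h$ each have probability $p$. Let $h/\delta$ exceed a sufficiently large absolute constant, and let $n_0\ge gh/\delta$ be an integer. Suppose that at each time in $[n_0,2n_0]$, with probability at least $1-\delta$, an algorithm names an item of largest max-frequency in every pair $\{a_i,b_i\}$. Then it uses $B=\Omega(h\log^2(h/\delta))$ bits.*

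**PROOF.** Put $K=10^6$. Let $J$ be the largest integer for which $\gamma:=K^{-2CJ}\ge120\delta/h$. Then $J=\Theta(\log(h/\delta))$, and $J$ is large. Define

$$\varepsilon_j=K^{-j},\qquad w_j=gK^{2j+1}.$$

We use the $J$ scales $J<j\le2J$. At scale $j$, the quantities $Z,Q,T,d$ are taken with $\varepsilon=\varepsilon_j$. Since $J$ is large,

$$w_j\le T,\qquad K/\varepsilon\le d,\qquad 4T\le gK^{6J}\le n_0.$$

Let $X=S_{n_0}$ be the random past, and put

$$Q^*_{ij}(X)=\max_{2w_{j-1}\le w\le w_j}Z_{a_i}(w).$$

Call the index $(i,j)$ *regular* if, at scale $j$, we have $Q_{a_i}(X)=Q^*_{ij}(X)$ and $Q_{a_i}(X),Q_{b_i}(X)\le K/\varepsilon$.

*Step 1: each index is regular with probability at least $9/10$.* Use the infinite past and put $x=1/(100\varepsilon)$. The following four events together imply regularity.

1. Both excesses are negative for all $w\ge w_j$. By (1), this fails with probability at most $2/(pw_j\varepsilon^2)=2/K$.
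2. Both excesses are at most $K/\varepsilon$ for $w\le w_j$. By Kolmogorov's inequality, this fails with probability at most $2/K$.
3. $Z_{a_i}(w)<x$ for $w\le2w_{j-1}$. By the same inequality, this fails with probability at most $2pw_{j-1}/x^2=0.02$.
4. $Z_{a_i}$ reaches $x$.

For the last event, use $e^z\ge1+z+z^2/3$ for $|z|\le1$. An increment $\zeta$ of $Z_{a_i}$ satisfies

$$Ee^{5\varepsilon\zeta}\ge1-5p\varepsilon^2+\tfrac{25}{3}\varepsilon^2p(1-p)\ge1.$$

The walk tends to $-\infty$ and overshoots $x$ by at most 1. Optional stopping shows that it reaches $x$ with probability at least $e^{-5\varepsilon(x+1)}\ge0.95-5\varepsilon$. The four failure probabilities sum to less than $1/10$.

*Step 2: the values $Q^*_{ij}$ are spread out.* Fix $(i,j)$. Condition on all letters except those at distances in $(w_{j-1},2w_{j-1}]$ from the end. This fixes $Q^*_{ij'}$ for all $j'<j$, and it makes $Q^*_{ij}$ a constant plus a $\mathrm{Bin}(w_{j-1},p)$ variable. The latter has standard deviation at least $800K^J$. So $Q^*_{ij}$ is within 14 of a given number with conditional probability at most $K^{-J}$.

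Multiply these bounds over the scales of one item, and apply Lemma 1 across items. For any fixed set $U$ of indices and fixed numbers $z_{ij}$, we obtain

$$\Pr\big(|Q^*_{ij}-z_{ij}|<14\text{ for all }(i,j)\in U\big)\le K^{-J|U|/2}.\tag{3}$$

*Step 3: grouping the pasts.* Call $(i,j)$ *usable* if it is regular and, given $X$ and the random string, the algorithm errs at time $n_0+4T$ with probability at most $2\delta$. By Step 1 and Markov's inequality, each index is usable with probability at least $2/5$. Hence, with probability at least $1/4$, at least $hJ/5$ indices are usable.

Fix a random string for which this remains true. Group the pasts that have at least $hJ/5$ usable indices by their memory state and their set of usable indices. There are at most $2^{B+hJ}$ classes.

*Step 4: every class has small probability.* Let $X,X'$ belong to one class. Suppose that at some scale $j$ there are $r\ge1$ usable indices with $|Q^*_{ij}(X)-Q^*_{ij}(X')|\ge14$. Lemma 3 applies to each of them, possibly with the two pasts exchanged. Thus a common random future $Y$ gives that pair opposite strict orders with probability at least $\gamma$.

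This event depends only on $Y|\{a_i,b_i\}$. By Lemma 1, none of the $r$ events occurs with probability at most $e^{-\gamma r/2}$. If one does occur, the algorithm errs on $XY$ or on $X'Y$, because it gives the same answer on both. Therefore

$$e^{-\gamma r/2}\ge1-4\delta\ge e^{-6\delta},$$

and $r\le12\delta/\gamma\le h/10$.

Now fix $X'$. Every $X$ in its class satisfies $|Q^*_{ij}(X)-Q^*_{ij}(X')|<14$ for at least $hJ/5-hJ/10=hJ/10$ indices. By (3) and a union bound over the sets of indices, the class has probability at most $2^{hJ}K^{-hJ^2/20}$. Summing over the classes gives

$$\tfrac14\le2^{B+2hJ}K^{-hJ^2/20},$$

so $B=\Omega(hJ^2)$. □

**THEOREM 1.** *On the uniform distribution over $k+1$ items, every algorithm that is $\delta$-accurate at each time $n\le3k^2/\delta$ uses $\Omega(k\log^2(k/\delta))$ bits.*

**PROOF.** Unlisted items come last, so the list determines the order of all items. Apply Lemma 4 with $g=k+1$, $h=\lfloor g/2\rfloor$ and $n_0=\lceil k^2/\delta\rceil$. If $k/\delta$ is bounded by a constant, it suffices to show $B\ge1$. This holds because the list begins with the latest letter. □

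Here $m$ and $n$ are polynomial in $k/\delta$. A summary built from records of $O(\log(mn))$ bits therefore needs $\Omega(k\log(k/\delta))$ records.

The lower bound also holds when $m$ is much larger than $k$.

**COROLLARY 1.** *Let $k$ be sufficiently large, $e^{-k/3}\le\delta\le1/30$ and $h=\lfloor k/40\rfloor$. Give $2h$ items probability $1/(4h)$ each, and divide the remaining half of the mass arbitrarily. Every algorithm that is $\delta$-accurate at each time uses $\Omega(k\log^2(k/\delta))$ bits.*

**PROOF.** Put $p=1/(4h)$, and let $N$ count the items of max-frequency at least $p/2$. By (1), item $a$ is counted with probability at most $2p_a/p$. Lemma 1 gives

$$E2^N\le\prod_a(1+6p_a/p)^{1/2}\le e^{3/p}\le e^{0.3k},$$

so $\Pr(N>k)\le e^{-k/3}\le\delta$. At every sufficiently large time, all $2h$ special items are counted with probability at least $1-\delta$, by the law of large numbers. The algorithm then orders them correctly with probability at least $1-3\delta$. Apply Lemma 4 with error $3\delta$ and large $n_0$. □

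## 4. A PRUNING ALGORITHM FOR UNKNOWN DISTRIBUTIONS

We begin with a property that underlies all pruning of borders. It is the segment form of a result of Calders et al. [5].

**LEMMA 5.** *Let $S_{j,n}$ be a maximal window of $a$. Every segment $S_{u,v}$ for $a$ with $u\le j\le v\le n$ has frequency at least $MaxFreq(a,S_n)$.*

**PROOF.** The word $S_{j,v}$ is a suffix of the segment $S_{u,v}$ and a prefix of the segment $S_{j,n}$. Hence $freq(a,S_{u,v})\ge freq(a,S_{j,v})\ge freq(a,S_{j,n})$. □

MinSummary [12] deletes borders whose current frequency is below a threshold $\beta$. Whenever it holds at least $l$ items, it raises $\beta$ to the smallest max-frequency among them. Since $\beta$ never decreases, rare events do permanent damage.

**LEMMA 6.** *For every distribution and every $l\le m$, the probability that MinSummary holds more than one item at time $n$ tends to zero.*

**PROOF.** Fix an integer $L\ge2$. Almost surely the stream eventually contains the word $\otimes_{L^m}(a_m)\cdots\otimes_{L}(a_1)$. At its end, all $m$ items have max-frequency above $1-1/L$. If $\beta\le1-1/L$ until then, none of their maximal borders has been pruned, because maximal windows are segments. So $\beta$ is raised above $1-1/L$, where it remains.

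Afterwards, holding an item other than the latest letter requires a suffix of length at least $L$ in which it has frequency at least $1-1/L$. Since $\max_a p_a<1$, inequality (1) shows that the probability of such a suffix tends to zero as $L\to\infty$, uniformly in $n$. □

This can take extremely long, so it does not conflict with the experiments in [12]. Our algorithm avoids the problem by limiting the number of records and keeping no threshold.

A *record* holds an item, a starting position and a count. It covers the stream up to the next record of that item, or up to the present. Its key is the pair (frequency, item).

---

**Algorithm 1** *CapSummary*$(k,\delta)$

```
1: R ← ⌈50 log(k/δ)⌉; all lists are empty
2: while item a arrives at time t do
3:    append the record (a, t, 1) to the list of a
4:    in each list, merge the last two records as long as
         the older has frequency at least that of the newer
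5:    if the list of a has more than R records, delete its oldest
6:    if there are more than 11kR records in total,
         delete the one with the smallest key
7: end while
Query: rank the stored items by the keys of their newest
       records and report the first k
```

---

Appending a different item to a segment gives a segment, and so does the merge in line 4. Frequencies increase along each list, so line 6 also deletes the oldest record of some list. By induction, a list that starts at position $u$ is exactly the factorization of $S_{u,t}$. Its newest record has frequency $MaxFreq(a,S_{u,t})$, which never exceeds the true value.

### 4.1 The Number of Border Points

Factorization into segments also makes sense for a sequence of nonempty words, called *blocks*, when cuts and prefixes are allowed only between blocks. If the ordinary factorization cuts only between blocks, the two factorizations agree, by uniqueness.

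The next bound is a form of Sparre Andersen's theorem [1, 15]. We include a proof that allows ties and unequal lengths.

**LEMMA 7.** *The number $\kappa$ of segments in an exchangeable sequence of $r$ blocks satisfies $E2^\kappa\le r+1$.*

**PROOF.** Fix $r$ labelled blocks. Given an ordering and a subset of its segments, write the chosen segments in order, then a divider, then the others in order. Factoring each side recovers the segments, and sorting them by frequency recovers the ordering. So the map is injective. There are $(r+1)!$ possible results and $r!$ orderings. □

Fix a time $n$ and a key $\theta$ whose frequency is positive. Call a word $A$ *rich* for $a$ if $(freq(a,A),a)\ge\theta$. Concatenations of rich words are rich, and concatenations of non-rich words are non-rich.

Let $q_a$ be the probability that the key of $a$ at time $n$ is below $\theta$. Let $N_a(t)$ be the largest number of rich segments in the factorization of $S_{u,t}$, over all $u\le t$, with $N_a(0)=0$. An item can have many rich segments only if it is unlikely to fall below $\theta$.

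**LEMMA 8.** *For every $t\le n$, $E2^{N_a(t)}\le q_a^{-2}$.*

**PROOF.** We use the ladder decomposition of a random walk [9, Ch. XII]. Call a rich word *minimal* if no proper suffix is rich. The minimal words of length at most $n$ have total probability $1-q_a$.

Let $\mathcal E_r$ be the event that $S_t$ ends with $r$ consecutive minimal words. These words are uniquely determined, and $\Pr(\mathcal E_r)\le(1-q_a)^r$. Given $\mathcal E_r$ they are exchangeable, since the only joint restriction is on their total length. Let $\kappa_r$ be the number of segments they form as blocks.

If all nonempty prefixes of a word are rich, repeatedly removing the shortest rich suffix splits it into minimal words. This applies to each rich segment. The rich segments of $S_{u,t}$ come last in its factorization, so their number is either 0 or $\kappa_r$ for some $r$. By Lemma 7,

$$E2^{N_a(t)}\le1+\sum_{r\ge1}(r+1)(1-q_a)^r=q_a^{-2}.\qquad\square$$

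**LEMMA 9.** *For every item $a$ and integer $c\ge1$, the shortest maximal window of $a$ in $S_n$ contains more than $c$ copies of $a$ with probability at most $2c^{-1/4}$.*

**PROOF.** Put $p=p_a$ and $y=c^{-1/4}$. We may assume $y<1/2$. If $1-p\le y$, the window is the single letter $a$ with probability at least $1-y$. Otherwise, define $\rho>p$ by $1-p/\rho=y(1-p)$, and use the infinite past.

Let $Q$ be the largest excess of $a$ with respect to $\rho$. It has finite mean by Chernoff's bound. It satisfies Lindley's recursion $Q=\max(0,\zeta+Q')$, where $\zeta=\mathbf 1[s_n=a]-\rho$ and $Q'$ is a copy of $Q$ independent of $\zeta$. Taking expectations,

$$\rho-p=E\max(0,-\zeta-Q')\ge\rho(1-p)\Pr(Q=0).$$

So $\Pr(Q=0)\le y$. Except with this probability, some suffix has frequency above $\rho$.

The distances between successive copies of $a$, read backwards from the present, are geometric with mean $1/p$ and variance $(1-p)/p^2$. By (1), a suffix with more than $c$ copies and frequency above $\rho$ exists with probability at most

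$$\frac{(1-p)/p^2}{c(1/p-1/\rho)^2}=\frac1{cy^2(1-p)}\le y.$$

Outside these two events, some suffix with at most $c$ copies beats every suffix with more than $c$ copies. It is shorter than they are, so it lies within $S_n$ whenever one of them does. □

### 4.2 Accuracy Analysis

**THEOREM 2.** *CapSummary stores $O(k\log(k/\delta))$ records on every stream. For every distribution and every time $n$, it reports the top-$k$ list, with exact max-frequencies, with probability at least $1-\delta$.*

**PROOF.** The memory bound is enforced by line 6. Call an item *listed* if it belongs to the true top-$k$ list at time $n$, and call its shortest maximal window its *window*.

The summary never overestimates a max-frequency. It is therefore correct unless, for some listed item, it deletes the record covering the start of that item's window. Call such a deletion *harmful*.

Let $H$ consist of the $k-1$ most probable items, and let $\tau>0$ be the total probability outside $H$. Put

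$$D=k/\delta\ge20,\qquad \ell=4D/\tau,\qquad c=\lceil D^{15}\rceil,\qquad W=\lceil c\ell\rceil.$$

*Step 1: the windows are short.* Reading backwards, the expected time to see $k$ distinct items is at most $k/\tau$. As in [12, Lemmas 3 and 4], every listed item has max-frequency at least $1/\ell$, except with probability $\delta/4$. We work on this event.

Call $a$ *common* if $p_a\ge1/(6\ell)$, and *rare* otherwise. There are at most $k+6\ell\tau\le25D$ common items. By Lemma 9, their windows all contain at most $c$ copies, except with probability $50Dc^{-1/4}\le\delta/4$.

A listed rare item with $r$ copies in its window occurs at least $r$ times among the last $r\ell$ letters. This has probability at most $(e\ell p_a)^r\le e\ell p_a2^{1-r}$. The sum of $\ell p_a$ over rare items is at most $k/6+\ell\tau\le5D$. So every listed rare item has fewer than $R\le c$ copies in its window, except with probability $55D\,2^{-R}$.

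Outside these exceptions, every listed item has a window of length at most $W$.

*Step 2: harmful deletions in line 5.* After such a deletion, the remaining $R$ records lie inside the window. They factor a word that starts and ends with the item. By Step 1, the item is common, and both ends are among its last $c$ occurrences.

Fix the item and these two occurrences. Without its final letter, the word consists of fewer than $c$ i.i.d. blocks, each an occurrence followed by a gap. It has at least $R-1$ segments, all starting at block boundaries. By Lemma 7, this has probability at most $c2^{1-R}$. The union bound gives $50Dc^3\,2^{-R}$.

*Step 3: a threshold for the analysis.* For a key $\theta$, put

$$\lambda_a=\min\{\log(1/q_a),R\},\qquad \Lambda=\sum_a\lambda_a.$$

Lower $\theta$ through the finitely many keys $(u/w,a)$ with $1\le u\le w\le n$. At the first key only one term of $\Lambda$ can be nonzero, and each step changes only one term. Stop as soon as $\Lambda\ge4kR$, or else at the smallest key. In either case $\Lambda\le4kR+R\le4.5kR$.

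We claim that all listed items have keys at least $\theta$, except with probability $2^{-R}$. At the smallest key this is automatic. Otherwise $\Lambda\ge4kR$. Let $f_a=2^{-R/2}$ if the key of $a$ is at least $\theta$, and let $f_a=1$ if not. With $z=2^{-\lambda_a}=\max(q_a,2^{-R})$, we have

$$Ef_a^2\le z+2^{-R}(1-z)\le\sqrt z,$$

because $\sqrt z-z\ge(1-z)\sqrt z/2$ and $R\ge2$. Lemma 1 gives $E\prod_af_a\le2^{-\Lambda/4}$. By Markov's inequality, fewer than $k$ keys reach $\theta$ with probability at most $2^{kR/2-\Lambda/4}\le2^{-R}$. This proves the claim.

*Step 4: harmful deletions in line 6.* By Lemma 5 and Step 3, the deleted record is rich. It has the smallest key, so all records are rich. The items of $H$ hold fewer than $kR$ records. Hence, at the time $t\in(n-W,n]$ of the deletion,

$$N(t):=\sum_{a\notin H}\min\{N_a(t),R\}>10kR.$$

Lemma 8 gives $E2^{\min\{N_a(t),R\}}\le2^{2\lambda_a}$. Lemma 1 then gives $E2^{N(t)/2}\le2^\Lambda$. So for every $t\le n$,

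$$\Pr(N(t)\ge10kR)\le2^{\Lambda-5kR}\le2^{-R}.$$

Merging segments cannot increase the number of rich ones, and neither can appending a different item. Thus $N(t)\le N(t-1)+\mathbf 1[s_t\notin H]$. For $N$ to exceed $10kR$ in $(n-W,n]$, either it already does at time $\max(0,n-W)$, or some $t$ in that interval has $N(t-1)\ge10kR$ and $s_t\notin H$. The last two events are independent. The total probability is at most $(1+\tau W)2^{-R}$.

Since $\tau W\le4Dc+1$, the failure probabilities of all four steps sum to at most

$$\frac\delta2+\big(55D+50Dc^3+4Dc+3\big)2^{-R}\le\frac\delta2+D^{48}D^{-50}\le\delta.\qquad\square$$

### 4.3 Memory Usage

A record takes $O(\log(mn))$ bits. A lower bound on the item probabilities removes the dependence on $n$.

**COROLLARY 2.** *Fix a constant $A\ge1$. The least memory with which one algorithm can be $\delta$-accurate at each time, for all distributions with $\min_ap_a\ge(\delta/k)^A$, is $\Theta(k\log^2(k/\delta))$ bits. The same holds for the uniform distribution on $k+1$ items alone.*

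**PROOF.** The class contains that uniform distribution, so Theorem 1 gives both lower bounds.

For the upper bound, use Theorem 2 with error $\delta/2$. Throughout the class, $m$ and $1/\tau$ are at most $(k/\delta)^A$. Hence $W\le W_0$ for an integer $W_0=(k/\delta)^{O(1)}$ that depends only on $k$, $\delta$ and $A$.

Start a new copy of CapSummary every $W_0$ steps, discard each after $2W_0$ steps, and query the oldest running copy. That copy has read the whole stream or at least its last $W_0$ letters. By Step 1, the part it has read has the true top-$k$ list, except with probability $\delta/2$. By Theorem 2, it reports the list of that part, except with probability $\delta/2$. At most two copies run at once, and each record takes $O(\log(k/\delta))$ bits. □

## 5. CONCLUSIONS AND FUTURE WORK

On streams of independent draws from a fixed distribution, the trade-off between memory and error in [12] can be improved to $O(k\log(k/\delta))$ records, without knowledge of the distribution. In the worst case it can be improved no further. On a uniform source, neither randomization nor a different encoding saves more than a constant factor.

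Three questions remain. Our lower bound uses the order of the list, so the unordered top-$k$ set may be cheaper. We do not know whether the same fixed memory budget suffices when false positives are forbidden. Finally, our analysis does not cover distributions that change over time.
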